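# Minimax Bounds That Match up to Universal Constants for Every Unimodal Location Family on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a real location parameter from $n$ i.i.d. observations whose noise density is known and unimodal, but otherwise arbitrary. We derive lower and upper bounds on the minimax risk for every $n$ and every symmetric, monotone, left-continuous loss that vanishes continuously at zero. The bounds coincide up to universal constant factors in the sample size, the error scale and the risk. Both are given by one expression with three auxiliary parameters. Its main term is a form of Gallager's random coding exponent, for a channel whose inputs are equally spaced test points and whose output is a single dithered observation. At a small fixed error probability, the minimax error is, in the same sense, the dither width $w$ that maximizes $\ln w-n\,h(f_w)$, where $h(f_w)$ is the entropy of the dithered noise. We also obtain: (i) a necessary and sufficient condition for a unimodal density to attain Le Cam's two-point rate at such a fixed error probability; (ii) a proof that every monotone density on a half-line meets this condition; (iii) a bounded, continuous, symmetric unimodal density for which, along a sequence of sample sizes, every prior on $n^{o(1)}$ test points misses the minimax mean square error by a power of $n$.

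## 1. Introduction

Minimax lower bounds are usually obtained by placing a prior on a few test points. Merhav [1] sharpened the bounds based on two and three points. His aim was to obtain bounds that need no regularity conditions, have few auxiliary parameters, and are as tight as possible. He observed that they had the correct order of decay in every example that he examined. This raises two questions. When do a few test points give the correct order? When they do not, is there a comparably simple bound that does?

We answer both questions for the scalar location model $X_i=\theta+N_i$, with i.i.d. noise of a known unimodal density $f$. The density may be discontinuous, unbounded or heavy-tailed, and it may depend on $n$. Examples 3 and 4 of [1] are of this type, and so are the families in Examples 1 and 2 after a logarithmic transformation. Our concern is the order of the risk, and we make no attempt to optimize constants.

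We first recall the closest earlier work. Let $H(t)$ be the squared Hellinger distance between $f$ and its shift by $t$, and let $\omega(x)=\sup\{t:H(t)\le x\}$. Le Cam's two-point method shows that an error of order $\omega(c/n)$ is unavoidable. This rate is attained under conditions on the metric dimension of the family (Le Cam [2], Birgé [3]), and for the classical power-type singularities (Ibragimov and Has'minskii [4]).

For a general known density, Gupta, Lee, Price and Valiant analyzed maximum likelihood after smoothing [5] and constructed minimax-optimal estimators [6]. These results do not identify the optimal error. Compton and Valiant [7] proved that for unimodal $f$ an error of $4\omega(C\ln(n/\delta)/n)$ is achievable with probability $1-\delta$, provided that $\sqrt n\ge6\ln(2/\delta)$. They also showed that symmetry cannot replace unimodality. For symmetric log-concave densities the two-point rate is the correct one, and Wang and Gao [8] express it in terms of quantiles.

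For unimodal densities, the logarithm inside $\omega$ leaves the order of the error undetermined, because $\omega$ can grow by a power of $n$ when its argument is multiplied by $\ln n$. Theorems 1–3 below close this gap for every unimodal density, simultaneously at all confidence levels. What two-point bounds miss is a threshold effect, of the kind familiar from time-delay estimation [9]. A narrow peak of $f$ helps to discriminate between two given locations, but it helps estimation only if it can be found among all its possible positions.

Several of the tools are classical. The exponent function is due to Gallager [10]. The converse uses the truncated second-moment method of detection theory [11]. Adding noise before maximizing the likelihood is the idea of [5], and the final estimator is Pitman's [12]. The balance between resolution and information resembles the index of resolvability of Barron and Cover [13].

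Section 2 gives the definitions. The lower bound is proved in Section 3 and the upper bound in Section 4. Section 5 determines when two test points suffice and gives examples.

## 2. Problem Setting, Definitions and Notation

We observe $X_i=\theta+N_i$, $i=1,\dots,n$, where $\theta\in\mathbb R$ and the $N_i$ are i.i.d. with a known density $f$. Throughout, $f$ is **unimodal**: it is non-decreasing on $(-\infty,0]$ and non-increasing on $[0,\infty)$, with $f(0)=\infty$ allowed.

A loss function is a non-decreasing, left-continuous $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0+)=0$. The minimax risk is
$$R_n(\rho)=\inf_{\hat\theta}\sup_{\theta}\mathbf E_\theta\,\rho(|\hat\theta-\theta|).$$
The letters $c,C$ denote positive universal constants, which may change from line to line. The symbols $w,v,T$ always denote integer powers of two.

The *dithered density* is
$$f_w(x)=\frac1w\int_{x-w/2}^{x+w/2}f(z)\,dz .$$
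It is the density of $N+U$, where $U$ is uniform on $[-w/2,w/2]$. We call $[x-w/2,x+w/2]$ the *window* of $x$. Let $d(a,b)=\int(\sqrt a-\sqrt b)^2$, and put
$$H(t)=\tfrac12d\big(f,f(\cdot-t)\big),\qquad H_w(t)=\tfrac12d\big(f_w,f_w(\cdot-t)\big).$$
Recall that two laws with Bhattacharyya coefficient $A$ satisfy $\int\min(dP,dQ)\ge A^2/2$, and that their total variation distance is at most $\sqrt{2(1-A)}$.

For $w<T$, let $\theta_1,\dots,\theta_m$ be $m=T/w$ test points with spacing $w$, centered at the origin. The average of the densities $f_w(\cdot-\theta_j)$ is $f_T$. For $0\le s\le1$ define
$$I(w,T)=\frac1m\sum_j\int f_w(x-\theta_j)\ln\frac{f_w(x-\theta_j)}{f_T(x)}\,dx,$$
$$\Gamma_s(w,T)=\int\Big\{f_T(x)-\Big[\frac1m\sum_jf_w(x-\theta_j)^{1/(1+s)}\Big]^{1+s}\Big\}dx .$$
Thus $I$ is the mutual information between the test point and one dithered observation, and $-\ln(1-\Gamma_s)$ is Gallager's function $E_0(s)$ for this channel. When the differential entropies are finite, $I(w,T)=h(f_T)-h(f_w)$.

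Finally, let
$$p(\Delta)=\int\min\{f(x),f(x-\Delta)\}\,dx,\qquad\tau(\Delta)=\ln^+\frac1{4p(\Delta)} .$$
For $\lambda>0$, our bounds are expressed through
$$E_\lambda(T)=\sup_{w<T,\ 0\le s\le1}\Big\{\lambda\Gamma_s(w,T)-s\ln\frac Tw\Big\},\qquad G_\lambda(\Delta)=\lambda\tau(\Delta)+\inf_{T\ge\Delta}E_\lambda(T).\tag{1}$$
The function $G_\lambda(\Delta)$ is non-negative and non-decreasing in both arguments, and $E_{\lambda/2}\le E_\lambda/2$.

The next two lemmas are proved in Appendices A and B.

**Lemma 1.**

(a) *The density $f_w$ is unimodal. The autocorrelation of a non-negative unimodal function is non-increasing in $|t|$, so $H$ and $H_w$ are non-decreasing in $|t|$. For integer $k$ we have $H_w(kt)\le k^2H_w(t)$, and likewise for $H$. Also $H_{2w}\le H_w$. Some interval of length $\Delta$ has $f$-probability $1-p(\Delta)$.*

(b) *$I(w,T)=I(w,v)+I(v,T)$ for $w<v<T$. Moreover, $I(w,2w)$ tends to $0$ as $w\to0$ and to $\ln2$ as $w\to\infty$.*

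(c) *At every $(w,T)$, we have $\Gamma_s\le\min\{sI,\Gamma_1\}$ and $H_w(T)/16\le\Gamma_1\le H_w(T)$. For $s=1/\log_2(T/w)$, we have $\Gamma_s\ge sI/8$.*

(d) *Let $\ell=f_w(N+U)/f_T(\theta_J+N+U)$, with $J$ uniform and independent of $(N,U)$. Then $\Gamma_s\ge c\,\mathbf E\big[\min\{s\ln\ell,1\};\ \ell\ge2\big]$.*

**Lemma 2.** *For every integer $M\ge1$, $H_w(w/M)\le CH_w(w)/M$.*

## 3. A Lower Bound Based on Dithered Test Points

**Theorem 1.** *There is a universal constant $C_0\ge40$ such that for every unimodal $f$, every $n\ge1$, every estimator and every $\Delta>0$,*
$$\liminf_{B\to\infty}\frac1{2B}\int_{-B}^BP_\theta\{|\hat\theta-\theta|>\Delta\}\,d\theta\ \ge\ \frac1{C_0}\exp\{-G_{C_0n}(3\Delta)\}.$$

*Proof of Theorem 1.* Let $\nu=8n$ and $\lambda=\nu/\epsilon$. Here $\epsilon\in(0,1)$ is a sufficiently small universal constant, on which $c$ and $C$ do not depend. Put $L=1+\inf_{T\ge\Delta}E_\lambda(T)$, and fix $T\ge\Delta$ with $E_\lambda(T)\le L$. Then
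$$\nu\Gamma_s(w,T)\le\epsilon\Big(L+s\ln\frac Tw\Big)\qquad\text{for all }w<T,\ s\in[0,1].\tag{2}$$
In Steps 1–5 the data form a Poisson process of intensity $\nu f(\cdot-\theta)$. We test the uniform prior on $\Theta_0=[0,T]$ against the uniform prior on $\Theta_1=[4T,5T]$.

*Step 1: Consequences of unimodality.* Let $b=\min\{f(-6T),f(6T)\}$. For $w<T$ and $|x|\le3T$ we have $f_w(x)\ge b$. After $x$ is shifted by $10T$ toward the side that defines $b$, we have $f_w\le b$. Hence, by Lemma 1,
$$\int_{-3T}^{3T}(\sqrt{f_w}-\sqrt b)^2\le2H_w(10T)\le C\Gamma_1(w,T).\tag{3}$$
We have $f_{T/2}\ge f(T)$ on $[T/4,3T/4]$, and similarly on the negative side. So (3) gives
$$\int_{T\le|x|\le6T}(\sqrt f-\sqrt b)^2\le C\Gamma_1(T/2,T).\tag{4}$$
For $x\ge T$, we have $f_{T/2}(x+6T)\le f(x+5T)\le f(x)\le f_{T/2}(x-T/2)$. Therefore
$$\int_T^\infty\big(\sqrt{f(x)}-\sqrt{f(x+5T)}\big)^2dx\le2H_{T/2}(7T)\le C\Gamma_1(T/2,T),\tag{5}$$
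and the mirror image of (5) holds as well.

*Step 2: Splitting the observations.* Let $W=[-T,6T]$ and $\sigma=(f-b)1_{[-T,T]}$. Let $Z$ be the interval $\{|x|\le T:f(x)>16b\}$. For $\theta\in[0,5T]$, the density $f(x-\theta)$ is the sum of the three non-negative functions
$$a_\theta(x)=(f-\sigma)(x-\theta)-\tfrac b21_W(x),$$
$$\tfrac b41_W(x)+(\sigma1_{Z^c})(x-\theta),\qquad\tfrac b41_W(x)+(\sigma1_Z)(x-\theta).$$
We reveal the three corresponding independent Poisson processes separately. This can only help the estimator.

Under the reference law $Q$, the three processes are independent, with intensities $\nu q$, $\frac{\nu b}41_W$ and $\frac{\nu b}41_W$. Here $q(x)$ equals $f(x-5T)$ for $x<-T$, equals $b/2$ on $W$, and equals $f(x)$ for $x>6T$. Each reference intensity is at most the true one.

In general, if $a\ge q$, the Poisson law of intensity $\nu a$ dominates $\Lambda$ times the law of intensity $\nu q$, where
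$$\Lambda=e^{-\nu\int(a-q)}\prod_{\text{points }x}\frac{a(x)}{q(x)} .$$
Denote these factors for the three processes by $\Lambda^{(1)}_\theta,\Lambda^{(2)}_\theta,\Lambda^{(3)}_\theta$.

For $a\ge q$ we have $a-q-q\ln(a/q)\le2(\sqrt a-\sqrt q)^2$. For $y\ge b$ we have $(\sqrt{y-b/2}-\sqrt{b/2})^2\le2(\sqrt y-\sqrt b)^2$. Thus (2), (4) and (5) yield
$$\mathbf E_Q\ln\Lambda^{(1)}_\theta\ge-2\nu\,d(a_\theta,q)\ge-C\epsilon L.\tag{6}$$

*Step 3: The low part of the peak.* If $b=0$, then $\Lambda^{(2)}\equiv1$. Otherwise let $u=\min\{\sigma,15b\}$, which is unimodal and dominates $\sigma1_{Z^c}$. Given $0<|t|<T$, choose $w\le|t|<2w$. Since the autocorrelation of $u$ is monotone,
$$\int u(x)u(x-t)\,dx\le\int u_w^2,$$
where $u_w$ is the dithered version of $u$. On its support, $u_w\le\min\{f_w-b,15b\}$, so $u_w^2\le25b(\sqrt{f_w}-\sqrt b)^2$. By (2) and (3), with $t=\theta-\theta'$ and $\epsilon$ small,
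$$\mathbf E_Q\Lambda^{(2)}_\theta\Lambda^{(2)}_{\theta'}\le\exp\Big\{\frac{4\nu}b\int u(x)u(x-t)\,dx\Big\}\le e^{C\epsilon L}\Big(\frac{2T}{|t|}\Big)^{1/2}.\tag{7}$$
Also, $\mathbf E_Q\Lambda^{(2)}_\theta=1$.

*Step 4: The high part of the peak.* Let $r\le2T$ be the length of $Z$. If $r=0$, then $\Lambda^{(3)}\equiv1$ and the third process is ignored. Otherwise, put $R=\ln(8T/r)$ and $\mu=\nu\int_Zf$. We claim that
$$\mathbf E_Q\min\{\Lambda^{(3)}_\theta,e^{R/4}\}\ge ce^{-C\epsilon L}.\tag{8}$$

First take $r/8<w\le r/4$. The interval $Z'=Z+[-w/2,w/2]$ has $f_w$-mass at least $\mu/\nu$, while $b|Z'|\le5\mu/(64\nu)$. The triangle inequality in $L^2(Z')$, together with (2) and (3), gives
$$\mu\le C\epsilon(L+R).\tag{9}$$
Next let $S=\int_{-2T}^{2T}(f-b)$, so that $\mu\le\frac{16}{15}\nu S$. For $w=T/2$, the left side of (3) is at least $(\sqrt{6bT+S}-\sqrt{6bT})^2$. If $S\ge bT$, this is at least $cS$.

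It follows that $\mu\le C\epsilon L$ whenever $S\ge bT$ or $R\le L$. The third process has no point in $\theta+Z$ with probability at least $e^{-\mu}$, and then $\Lambda_\theta^{(3)}\le1$. So (8) holds in these two cases.

Suppose now that $S<bT$ and $R>L$. Then $f_T\le2b$ on $[-3T/2,3T/2]$, and $\mu\le R$ by (9). Choose
$$s=L/R,\qquad\tfrac12re^{-2R}<w\le re^{-2R}.$$
Then $\ln(T/w)\le3R$, so (2) gives $\nu\Gamma_s(w,T)\le4\epsilon L$. We apply Lemma 1(d), noting that $\ell\ge f_w(N+U)/(2b)$ when $N\in Z$.

Suppose that $N=z\in Z$ with $|z|\ge w/2$. With probability $1/2$, the window of $z+U$ contains the segment of length $w/2$ that runs from $z$ toward the origin. In that event, $\ell\ge f(z)/(4b)\ge\sqrt{f(z)/b}\ge4$. Hence
$$\nu\int_{Z\cap\{|z|\ge w/2\}}f\min\{s\ln(f/b),1\}\le C\epsilon L.\tag{10}$$

Now let $\mu_0=\nu\int_{Z\cap(-w/2,w/2)}f$, and suppose that $\mu_0\ge1$. One half of $(-w/2,w/2)$ contributes at least $\mu_0/2$. If $N$ lies in that half, the window of $N+U$ contains the whole half with probability $1/2$. Since $\nu br\le\mu/16\le R/16$, we then have
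$$\ell\ge\frac{\mu_0}{4\nu bw}\ge4e^R,$$
and so $s\ln\ell\ge1$. Lemma 1(d) therefore shows that, in all cases, $\mu_0\le1+C\epsilon L$.

Let $Z_1$ consist of the $z\in Z$ with $|z|<w/2$ or $s\ln(f(z)/b)\ge1$. By (10) and the bound on $\mu_0$,
$$\nu\int_{Z_1}f\le1+C\epsilon L,\qquad\nu\int_{Z\setminus Z_1}f\ln(f/b)\le C\epsilon R .$$
On $\theta+Z$, the third process has intensity at most $\nu f(\cdot-\theta)$. A point at $\theta+z$ contributes at most $\frac32\ln(f(z)/b)$ to $\ln\Lambda^{(3)}_\theta$.

With probability at least $e^{-1-C\epsilon L}$, no point falls in $\theta+Z_1$. Independently, by Markov's inequality, the remaining points contribute at most $R/4$ with probability at least $1/2$. Thus $\Lambda_\theta^{(3)}\le e^{R/4}$ with probability at least $ce^{-C\epsilon L}$ under $\theta$, which proves (8).

*Step 5: The Bhattacharyya coefficient.* Let $V_\theta=\Lambda^{(2)}_\theta\min\{\Lambda^{(3)}_\theta,e^{R/4}\}$, and let $\bar V_i$ be its average over $\Theta_i$. By (8), $\mathbf E_Q\bar V_i\ge ce^{-C\epsilon L}$.

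The product of the two truncated factors at $\theta$ and $\theta'$ has expectation at most $e^{R/4}$. If $|\theta-\theta'|>r$, the factors are independent and the expectation is at most $1$. By (7),
$$\mathbf E_Q\bar V_i^2\le Ce^{C\epsilon L}\big(1+e^{R/4}\sqrt{r/T}\big)\le Ce^{C\epsilon L}.$$
Hölder's inequality now gives
$$\mathbf E_Q\sqrt{\bar V_i}\ge\frac{(\mathbf E_Q\bar V_i)^{3/2}}{(\mathbf E_Q\bar V_i^2)^{1/2}}\ge ce^{-C\epsilon L}.$$

By Jensen's inequality, the mixture law under $\Theta_i$ dominates $Q$ multiplied by
$$\bar V_i\exp\Big\{\frac1{T\bar V_i}\int_{\Theta_i}V_\theta\ln\Lambda^{(1)}_\theta\,d\theta\Big\}.$$
Take the geometric mean over $i=0,1$, and integrate first over the first process, using Jensen's inequality and (6). The Bhattacharyya coefficient of the two mixtures is then at least $e^{-C\epsilon L}\,\mathbf E_Q\sqrt{\bar V_0\bar V_1}$.

The variables $\bar V_0$ and $\bar V_1$ are independent under $Q$, since they depend on the disjoint regions $[-T,2T]$ and $[3T,6T]$. For small $\epsilon$, the coefficient is therefore at least $ce^{-L/2}$.

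The sets $\Theta_0$ and $\Theta_1$ are $3T$ apart. So every estimator errs by more than $T\ge\Delta$ with probability at least $c_1e^{-L}$, on average over $\Theta_0\cup\Theta_1$, for a universal $c_1>0$.

*Step 6: Fixed sample size.* The Poisson sample has fewer than $n$ points with probability at most $e^{-4n}$. If $c_1e^{-L}\ge2e^{-4n}$, the last bound therefore holds for $n$ observations, with $c_1/2$ in place of $c_1$.

Otherwise $4^{-n}\ge c_1e^{-L}/2$. In this case the two test points $0$ and $3\Delta$ give an average error probability of at least
$$\tfrac12p(3\Delta)^n\ge\tfrac12\,4^{-n}e^{-n\tau(3\Delta)}\ge ce^{-L-n\tau(3\Delta)} .$$

In both cases we have a compactly supported prior whose error probability is at least $c\exp\{-G_\lambda(3\Delta)\}$. The same holds for all its translates. Averaging over the translates proves the theorem. $\square$

We add three remarks.

1. The bound involves only the parameters $(T,w,s)$ and integrals over one observation, although the underlying prior is continuous.
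2. For $s=1$, the term in braces in (1) is a two-point Hellinger exponent, up to a constant factor, minus a penalty $\ln(T/w)$ for searching among $T/w$ positions. For small $s$, it compares information with entropy, as Fano's inequality does.
3. The term $\tau(\Delta)$ vanishes unless an interval of length $\Delta$ carries more than $3/4$ of the noise. It accounts only for the far tail.

## 4. A Matching Upper Bound

Let $\hat\theta^*$ be the smallest median of the normalized likelihood $t\mapsto\prod_if(X_i-t)$. This estimator depends neither on $\Delta$ nor on the loss.

**Theorem 2.** *There is a universal constant $C_1$ such that for every unimodal $f$, every $n\ge1$, every $\theta$ and every $\Delta>0$,*
$$P_\theta\{|\hat\theta^*-\theta|>6\Delta\}\le C_1\exp\{-G_{n/C_1}(\Delta)\}.$$

*Proof of Theorem 2.* Let $\tilde\theta$ be any translation-equivariant estimator, possibly randomized. Given the differences $X_i-X_1$, the conditional law of $\theta-X_1$ is the normalized likelihood shifted by $-X_1$. An interval of conditional probability above $1/2$ contains the median. Hence
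$$P_\theta\{|\hat\theta^*-\theta|>6\Delta\}\le2P_\theta\{|\tilde\theta-\theta|>3\Delta\}.\tag{11}$$
By Lemma 1(a), a suitably shifted sample median errs by more than $\Delta$ with probability at most $e^{-n\tau(\Delta)/2}$.

Let $\lambda=n/K$, where $K\ge16$ is a large universal constant, and let $L=\inf_{T\ge\Delta}E_\lambda(T)-1$. We will construct an equivariant $\tilde\theta$ with
$$P_\theta\{|\tilde\theta-\theta|>3\Delta\}\le Ce^{-L}.\tag{12}$$
The theorem then follows from (11), by taking the geometric mean of the two bounds and using $E_{\lambda/2}\le E_\lambda/2$. We may assume that $L\ge1$.

*Step 1: One dither width serves all scales.* Let $T_0$ be the smallest power of two with $T_0\ge\Delta$. For each $T\ge T_0$ there are $w(T)<T$ and $s>0$ such that
$$\lambda\Gamma_s(w(T),T)\ge L+s\ln\frac T{w(T)}.\tag{13}$$
In particular, $\eta=L/\lambda<1$. Clip the density to $\tilde f=\min\{f,y_0\}$, with $y_0$ chosen so that $\int(f-\tilde f)=\eta$. Define $\tilde I$ and $\tilde\Gamma_s$ from $\tilde f$ by the formulas of Section 2, which are homogeneous of degree one.

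Since $\tilde f\le f$, we have $\Gamma_s\le\eta+\tilde\Gamma_s\le\eta+s\tilde I$. So (13) implies
$$\lambda\tilde I(w(T),T)\ge\ln\frac T{w(T)}.\tag{14}$$

By Lemma 1(b), there is a function $\tilde F$ such that $\tilde F(T)-\tilde F(v)=\ln(T/v)-\lambda\tilde I(v,T)$, and $\tilde F(v)\to-\infty$ as $v\to0$. Let $w^*$ maximize $\tilde F$ over $v<T_0$. Iterating (14) until the scale falls below $T_0$ shows that $\tilde F(T)\le\tilde F(w^*)$ for all $T\ge T_0$.

Set $w=\min\{w^*,w(T_0)\}$. Then, for all $T\ge T_0$,
$$\ln\frac Tw\le\ln\frac T{w^*}+\ln\frac{T_0}{w(T_0)}\le2\lambda\tilde I(w,T),\qquad\eta\le H_w(T).\tag{15}$$
The last inequality follows from (13) at $T_0$ and Lemma 1(a),(c). Write $g=f_w$ and $\tilde g=\tilde f_w$, and let $x_0$ be a mode of $g$.

*Step 2: Splitting the information.* For $T\ge T_0$, let $m=T/w$ and $b_T=\max\{g(x_0-T/2),g(x_0+T/2)\}$. Put
$$D_T=\int\tilde g\,\min\Big\{\ln m,\ \ln^+\frac{\tilde g}{16b_T}\Big\},$$
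where a positive number divided by zero is infinite. We claim that
$$\tilde I(w,T)\le CH_w(T)+D_T.\tag{16}$$

Let $\hat g(x)$ be the average of $g$ over $[x-3T/2,x+3T/2]$, and let $q=(\tilde f_T+\hat g)/2$. Fix $j$ and write $z=x-\theta_j$. The averaging interval contains $[z-T,z+T]$. By unimodality, this in turn contains an interval of length $T/2$ on which $g\ge\min\{g(z),b_T\}$. Therefore
$$\frac{\tilde g(z)}{q(x)}\le\min\Big\{2m,\ 12\max\Big(1,\frac{\tilde g(z)}{b_T}\Big)\Big\}.$$

The function $q$ is an average of translates of $g$ and $\tilde g$, and $d(g,\tilde g)\le\eta$. Convexity, the triangle inequality and (15) give $d(\tilde g(\cdot-\theta_j),q)\le CH_w(T)$.

Finally, the function $\psi(a,q)=a\ln(a/q)-a+q\ge0$ satisfies
$$\psi(a,q)\le C(\sqrt a-\sqrt q)^2+a\ln^+\frac a{192q}.$$
The average over $j$ of $\int\psi(\tilde g(\cdot-\theta_j),q)$ equals $\tilde I(w,T)+\int\psi(\tilde f_T,q)$. Combining these facts proves (16).

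*Step 3: One good event serves all scales.* We first show that
$$\sup\tilde g>y\quad\Longrightarrow\quad P\{g(N+U)>y/4\}\ge\eta/2.\tag{17}$$
With probability at least $\eta$, the value $z$ of $N$ satisfies $f(z)>y_0$. Such a $z$ is a mode of $\tilde f$. Sliding a window toward $z$ shows that $\int_{z-w}^{z+w}\tilde f>wy$. By monotonicity, one of $[z-w/2,z]$ and $[z,z+w/2]$ then has $\tilde f$-mass above $wy/4$. The window of $z+U$ contains that segment with probability $1/2$. This proves (17).

Let $Y_1,\dots,Y_n$ be i.i.d. with density $g$. Let $\mathcal G$ be the event that every level set $A=\{g>y\}$ with $P(A)\ge\eta/2$ contains at least $nP(A)/4$ of the $Y_i$.

The level sets are nested, so a randomized quantile transform turns them into intervals $[0,P(A)]$ for uniform variables. Apply Chernoff's bound at the probabilities $2^j\eta/2$, $j\ge0$. Since $n\eta=KL$, we get
$$P(\mathcal G^c)\le\sum_{j\ge0}e^{-2^jn\eta/16}\le2e^{-L}.$$

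Define $\chi_T=\min\{\ln m,\ln^+(g/(4b_T))\}$, with $\chi_T=0$ where $g=0$. Whenever $\{\tilde g>16b_Te^u\}$ is non-empty, (17) shows that the larger set $\{g>4b_Te^u\}$ has probability at least $\eta/2$. Hence, on $\mathcal G$, for all $T\ge T_0$,
$$\sum_i\chi_T(Y_i)=\int_0^{\ln m}\#\{i:g(Y_i)>4b_Te^u\}\,du\ge\frac n4D_T.\tag{18}$$

Let $|t|\ge T$. Where $\chi_T(x)>0$, we have $|x-x_0|<T/2$, and so $g(x-t)\le b_T\le\frac14g(x)e^{-\chi_T(x)}$. It follows that, for every $x$,
$$\sqrt{g(x)g(x-t)}\,e^{\chi_T(x)/2}\le\tfrac12[g(x)+g(x-t)].$$
By the Cauchy–Schwarz inequality,
$$\int\sqrt{g(x)g(x-t)}\,e^{\chi_T(x)/4}dx\le\sqrt{1-H_w(T)} .$$
Markov's inequality and (18) now give
$$P\Big\{\mathcal G,\ \prod_ig(Y_i-t)\ge\prod_ig(Y_i)\Big\}\le\exp\Big\{-\frac n2H_w(T)-\frac n{16}D_T\Big\}\le e^{-\beta/4-3L}\Big(\frac wT\Big)^2,\tag{19}$$
where $\beta=nH_w(T_0)\ge1$. The last step uses (15) and (16), and it holds once $K$ is large enough.

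*Step 4: The estimator.* Let $M=\lceil\beta e^{2L}\rceil$. Add independent dither of width $w$ to the observations. Let $\tilde\theta$ be the leftmost maximizer of the $g$-likelihood over a grid of spacing $w/M$ with a uniformly random offset. If the likelihood vanishes on the whole grid, put $\tilde\theta=X_1$. This estimator is equivariant.

Given the offset, let $\theta^\circ$ be the grid point nearest to $\theta$. By Lemma 2, the laws of the dithered sample under $\theta$ and $\theta^\circ$ are within total variation distance
$$\sqrt{2nH_w(w/M)}\le Ce^{-L}.$$
For $T\ge T_0$, there are $2MT/w$ grid points whose distance from $\theta^\circ$ lies in $[T,2T)$. By (19),
$$P_{\theta^\circ}\{|\tilde\theta-\theta^\circ|\ge T_0\}\le2e^{-L}+2Me^{-\beta/4-3L}\sum_{T\ge T_0}\frac wT\le Ce^{-L}.$$
Since $T_0+w/M<3\Delta$, we obtain (12). $\square$

We now combine the two theorems. Write $\mathbf E_\theta\rho(|\hat\theta-\theta|)=\int P_\theta\{|\hat\theta-\theta|>\Delta\}\,d\rho(\Delta)$, and use Fatou's lemma for the lower bound. This gives the main result.

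**Theorem 3.** *For every unimodal density $f$, every $n\ge1$ and every loss function $\rho$ as in Section 2,*
$$\frac1{C_0}\int_0^\infty e^{-G_{C_0n}(3\Delta)}\,d\rho(\Delta)\ \le\ R_n(\rho)\ \le\ C_1\int_0^\infty e^{-G_{n/C_1}(\Delta/6)}\,d\rho(\Delta).$$

The two sides differ only by universal factors in the sample size, the error scale and the risk. We do not claim that their ratio is bounded at a fixed $n$.

## 5. When Do Two Test Points Suffice?

### 5.1 An Entropy Formula and a Criterion

For $\lambda>1$, let $\Delta_\lambda$ be a power of two that maximizes
$$F_\lambda(w)=\ln w-\lambda\,h(f_w).$$
If the entropies are infinite, we define $F_\lambda$ through its differences, $F_\lambda(T)-F_\lambda(w)=\ln(T/w)-\lambda I(w,T)$. A maximizer exists by Lemma 1(b).

**Corollary 1.** *Let $f$ be unimodal.*

(a) *Suppose that*
$$C_0n\,I(w,T)\le\ln(T/w)\quad\text{for all }w<T,\tag{20}$$
*which holds in particular for $T=\Delta_{C_0n}$. Then every estimator satisfies $\sup_\theta P_\theta\{|\hat\theta-\theta|>T/6\}\ge1/C_0$.*

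(b) *For every $\lambda>1$, we have $P_\theta\{|\hat\theta^*-\theta|>12\Delta_\lambda\}\le Ce^{-cn/\lambda}$.*

*Proof.* (a) Since $\Gamma_s\le sI$, we have $E_{C_0n}(T)=0$. By Lemma 1(a), some interval of length $T$ has $f_{T/2}$-probability at least $1-p(T/2)$. This probability is at most the total variation distance between $f_{T/2}$ and its shift by $T$. Therefore
$$1-p(T/2)\le\sqrt{2H_{T/2}(T)}\le\sqrt{32I(T/2,T)}\le\tfrac34,$$
because $C_0\ge40$. So $G_{C_0n}(T/2)=0$, and Theorem 1 applies.

(b) For $T\ge2\Delta_\lambda$, take $w=\Delta_\lambda$ and $s=1/\log_2(T/w)$. Then $\lambda I(w,T)\ge\ln(T/w)$, so Lemma 1(c) gives $\Gamma_s\ge(\ln2)/(8\lambda)$. Thus $G_{n/C_1}(2\Delta_\lambda)\ge cn/\lambda-\ln2$, and Theorem 2 applies. $\square$

Fix $\delta_0=1/(2C_0)$. We say that $f$ *attains the two-point rate with constant $K\ge1$* if the following holds for every $\Delta>0$: some estimator based on $\lceil K/H(\Delta)\rceil$ observations satisfies $\sup_\theta P_\theta\{|\hat\theta-\theta|>K\Delta\}\le\delta_0$. Define
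$$\kappa(f)=\inf_T\ \sup_{w<T}\ \frac{I(w,T)}{H(T)\ln(T/w)} .$$

**Corollary 2.** *A unimodal density attains the two-point rate with some constant if and only if $\kappa(f)>0$. In that case one may take $K=C\max\{1,1/\kappa(f)\}$. Conversely, attainment with constant $K$ implies $\kappa(f)\ge c/K^3$.*

*Proof.* Suppose that $\kappa=\kappa(f)>0$, and let $\lambda=2/(\kappa H(\Delta))$. Since $I(w,T)\le\ln(T/w)$, we have $\lambda\ge2$. For every $T\ge\Delta$, some $w<T$ satisfies $F_\lambda(w)>F_\lambda(T)$. Hence $\Delta_\lambda<\Delta$, and Corollary 1(b) gives attainment.

Conversely, assume attainment with constant $K$. Given $T$, put $\Delta=T/(6K)$ and $n=\lceil K/H(\Delta)\rceil$. By Corollary 1(a), condition (20) must fail. So for some $w<T$,
$$\frac{I(w,T)}{\ln(T/w)}>\frac1{C_0n}\ge\frac{H(\Delta)}{2C_0K}\ge\frac{cH(T)}{K^3}.\qquad\square$$

### 5.2 Examples

**Example 1.** Let $f$ be uniform on an interval of length one. Then $h(f_w)=w/2$ for $w\le1$, and $h(f_w)=\ln w+1/(2w)$ for $w\ge1$. For $\lambda\ge2$, the maximizer $\Delta_\lambda$ is within a factor of two of $2/\lambda$. Corollary 1 recovers the familiar rate $1/n$.

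**Example 2.** Let $f$ vanish on $(-\infty,0)$ and be non-increasing on $(0,\infty)$, with an arbitrary singularity at the origin. Then $b=0$ in (3), so $\int_0^Tf\le C\Gamma_1(T/2,T)$. Together with (5), this gives
$$2H(T)\le2\int_0^Tf+\int_T^\infty\big(\sqrt{f(x)}-\sqrt{f(x+T)}\big)^2dx\le C\,I(T/2,T).$$
Hence $\kappa(f)\ge c$. Every monotone density on a half-line attains the two-point rate with one universal constant.

**Example 3.** We construct one fixed density for which few test points give the wrong order. Let $\phi$ be the standard normal density, and put
$$f(x)=c_0\phi(x)+\sum_{k\ge1}2^{-k}\big(1-|x|/a_k\big)_+ .$$
The sequence $a_k\le1/2$ decreases rapidly and is chosen inductively below, and $c_0\ge1/2$ normalizes $f$. This density is symmetric, continuous, unimodal and bounded by $2$.

Fix $k$ and write $a=a_k$. Split $f=f^{(1)}+f^{(2)}+f^{(3)}$, where $f^{(2)}$ is the $k$th triangle and $f^{(3)}$ is the sum of the later ones. For some $A_k\ge1$ that depends only on $a_1,\dots,a_{k-1}$,
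$$\int\frac{(f^{(1)}(\cdot-t)-f^{(1)})^2}{f^{(1)}}\le A_kt^2,\qquad|t|\le1 .$$

By the log-sum inequality, $I$ is subadditive in $f$. The part $f^{(3)}$ contributes at most its mass times $\ln(T/w)$. For the rest, use $\psi(y,q)\le(y-q)^2/q$ with $q=f^{(1)}_w$. For $T\le1$, this gives
$$I(w,T)\le2A_kT^2+C4^{-k}a\min\{1,a/w\}+a_{k+1}\ln(T/w).\tag{21}$$

Choose $a$ so small that $4^kA_k\le\ln(1/a)$. Let $n=\lceil\xi4^ka^{-1}\ln(1/a)\rceil$, where $\xi$ is a small universal constant. Require $a_{k+1}\le1/(3C_0n)$, and take the largest $T$ with $6C_0nA_kT^2\le\ln2$. As $k\to\infty$, we have $n=a^{-1+o(1)}$ and $T=a^{1/2+o(1)}$.

Multiply (21) by $C_0n$. The first and last terms are each at most $\frac13\ln(T/w)$. The middle term tends to zero if $w\ge a^{3/4}$. If $w<a^{3/4}$, it is at most $C\xi\ln(1/a)\le\frac13\ln(T/w)$. So (20) holds for large $k$, and Corollary 1(a) shows that the minimax mean square error is at least
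$$cT^2\ge\frac c{n\ln n}.$$

On the other hand, $f(x)-f(x+a)\ge2^{-k-1}$ on $[0,a/2]$. Hence $nH(a)\ge2\gamma\ln n$ for a universal $\gamma\in(0,1/2)$. Comparing the two-point bound with the risk of the mean of $\lfloor n/4\rfloor$ observations gives $t^2(1-H(t))^{n/2}\le C/n$ for all $t$. Therefore
$$\sup_tt^2(1-H(t))^n\le a^2+Cn^{-1-\gamma}\le Cn^{-1-\gamma}.$$

Consider any prior with weights $q_i$ on $m$ test points $t_i$, and let $p_i$ be the corresponding sample densities. Its Bayes risk under squared error is
$$\sum_{i<j}(t_i-t_j)^2\int\frac{q_ip_i\,q_jp_j}{\sum_lq_lp_l}\le\frac12\sum_{i<j}\sqrt{q_iq_j}\,(t_i-t_j)^2\big(1-H(t_i-t_j)\big)^n\le Cm\,n^{-1-\gamma}.$$
Along this sequence of sample sizes, every bound obtained from a prior on $n^{o(1)}$ test points is thus too small by a power of $n$. This includes the two- and three-point bounds of [1].

Moreover, $\omega(\gamma\ln n/n)\le a=n^{-1+o(1)}$, whereas an error of $n^{-1/2-o(1)}$ is unavoidable with constant probability. The factor $\ln n$ in the upper bound of [7] is therefore necessary, even for a single fixed density.

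## Appendix A – Proof of Lemma 1

(a) The derivative $wf_w'(x)=f(x+w/2)-f(x-w/2)$ is non-negative for $x<-w/2$ and non-positive for $x>w/2$. In between, it is non-increasing. So $f_w$ is unimodal, with a mode in $[-w/2,w/2]$.

The level sets $J_y$ of a unimodal function are nested intervals. Its autocorrelation equals $\iint|J_y\cap(J_{y'}+t)|\,dy\,dy'$, and the integrand is non-increasing as $t$ moves away from zero.

The bound on $H_w(kt)$ is the triangle inequality. Since $f_{2w}$ is an average of two translates of $f_w$, convexity gives $H_{2w}\le H_w$.

Finally, $p(\Delta)=\int(|J_y|-\Delta)_+\,dy$. Take an interval of length $\Delta$ that contains the shorter $J_y$ and lies in the longer ones. Its probability is $\int\min\{|J_y|,\Delta\}\,dy=1-p(\Delta)$.

(b) Additivity is the chain rule, applied to blocks of $v/w$ consecutive test points. The quantity $I(w,2w)$ is the Jensen–Shannon divergence between $f_w$ and its shift by $w$. Their total variation distance tends to $0$ as $w\to0$ and to $1$ as $w\to\infty$.

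(c) Monotonicity of power means gives $\Gamma_s\le\Gamma_1$. We have $\Gamma_1=m^{-2}\sum_{i,j}H_w(\theta_i-\theta_j)$, and at least a quarter of the pairs are at least $T/2$ apart. By (a), $H_w(T)/16\le\Gamma_1\le H_w(T)$.

Let $\alpha=1/(1+s)$ and $\ell_j=f_w(x-\theta_j)/f_T(x)$, and let $\langle\cdot\rangle$ denote the average over $j$. Then $\langle\ell\rangle=1$ and
$$\Gamma_s=\int f_T\big(1-\langle\ell^\alpha\rangle^{1/\alpha}\big).$$
Jensen's inequality gives $\langle\ell^\alpha\rangle^{1/\alpha}\ge e^{-s\langle\ell\ln\ell\rangle}$, and hence $\Gamma_s\le sI$.

Since $\langle\ell^\alpha\rangle\le1$, we also have
$$\Gamma_s\ge\int f_T\,\langle\varphi(\ell)\rangle,\qquad\varphi(\ell)=\alpha\ell+1-\alpha-\ell^\alpha\ge0.\tag{A.1}$$
For $s=1/\log_2m$ and $0<\ell\le m$, we have $\varphi''(\ell)\ge s/(8\ell)$. Therefore $\varphi(\ell)\ge\frac s8(\ell\ln\ell-\ell+1)$, which gives $\Gamma_s\ge sI/8$.

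(d) For $\ell\ge1$, we have $\varphi'(\ell)=\alpha(1-\ell^{\alpha-1})\ge c\min\{s\ln\ell,1\}$. Integrating over $[\sqrt\ell,\ell]$ gives $\varphi(\ell)\ge c\,\ell\min\{s\ln\ell,1\}$ for $\ell\ge2$. Substitute this in (A.1). $\square$

## Appendix B – Proof of Lemma 2

Let $g=f_w$, with a mode $x_0\in[-w/2,w/2]$. Put $t=w/M$ and $D(x)=\sqrt{g(x+t)}-\sqrt{g(x)}$.

For $x\ge x_0$, the increments $D(x+jt)$ all have the same sign. Hence
$$\sum_{j=0}^{M-1}D(x+jt)^2\le\big(\sqrt{g(x+w)}-\sqrt{g(x)}\big)^2 .$$
Integrating gives $\int_{x_0+w}^\infty D^2\le2H_w(w)/M$. The same bound holds on $(-\infty,x_0-w-t]$.

Let $y=\min\{g(x_0-2w),g(x_0+2w)\}$ and $\Omega=\sqrt{g(x_0)}-\sqrt y$. On the remaining interval, $|D|\le\Omega$ and $\int|D|\le2t\Omega$. So $\int D^2\le2w\Omega^2/M$ there, and it remains to bound $w\Omega^2$.

By unimodality, $f\ge y$ on $[x_0-3w/2,x_0+3w/2]$. For $x\in[x_0-w,x_0]$, the windows of $x$ and $x+w$ lie in this interval and together cover the window of $x_0$. Therefore $g(x)+g(x+w)\ge g(x_0)+y$.

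It follows that $\sqrt g\ge\sqrt y+\Omega/2$ on a subset of $[x_0-w,x_0+w]$ of measure at least $w$. After this subset is shifted by $3w$ toward the side that defines $y$, we have $g\le y$ on it. Consequently,
$$w\Omega^2/4\le2H_w(3w)\le18H_w(w).\qquad\square$$
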